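# Chain-of-Thought Gradient Descent in Linear Width: Mask-Free Simulation and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that one transformer layer with ordinary causal softmax attention can train a deep network in context while writing only $O(d)$ numbers per layer and gradient step. A five-head block of dimension $11d+56$ simulates $L$ steps of stochastic gradient descent (SGD) on an $N$-layer ReLU network of width $d$ in $2NL$ Chain-of-Thought (CoT) tokens. The trace has $\Theta(NLd)$ entries, against $\Theta(NLd^3)$ in Chen et al. (ICML 2026). The construction needs no dynamic mask, no Lipschitz assumption on the update, and no excluded set of inputs. Accuracy is controlled by one scale parameter and does not affect the size of the block. With an optional static mask, the simulation takes $O(NLd^2)$ operations, the cost of backpropagation itself. Conversely, we prove that a single-layer decoder whose prompt encodes the layers separately must write $\Omega(Nd\min\{L,d\})$ numbers to predict one output of the trained network. This holds with infinite precision and arbitrary continuous feed-forward maps. Our trace size is therefore optimal up to a constant factor for $L\le d$.

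## 1 Introduction

We determine how much a single-layer transformer must write in order to train an $N$-layer, width-$d$ network for $L\le d$ steps in context. The answer is $\Theta(NLd)$ real numbers. The upper bound holds for every $L$.

In-context gradient descent (ICGD) explains in-context learning by exhibiting frozen transformers that run an optimizer on their prompt (von Oswald et al., 2023; Bai et al., 2023). For deep target networks, Wu et al. (2025) use a transformer whose depth grows with $N$ and $L$. Chen et al. (2026) replace this depth with CoT. Their single block generates $2NL$ groups of $d$ tokens, and each token holds a whole $d\times d$ weight matrix.

Their main result (Theorems 4.1 and 4.2 with Proposition 4.4) leaves three gaps. First, it relies on an external *dynamic mask*, which finds two earlier groups and hands them to the block. Second, the block has dimension $\Theta(d^2)$ and at least $d$ heads, and no lower bound says whether this is needed. Third, the guarantee excludes a small region of inputs and assumes that an SGD step is Lipschitz. For ReLU networks, that step is discontinuous.

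We address all three. An SGD step changes each matrix by an outer product, so a weight matrix is a sum of outer products that attention can apply directly. This *dual form* is classical (Aizerman et al., 1964; Irie et al., 2022), but its cost grows with the training history. We bound that cost by letting each forward token also record one column of a recent weight matrix.

| | Chen et al. (2026) | This paper |
|---|---|---|
| Decoding steps for training | $2NL$ | $2NL$ |
| Tokens per step | $d$ | $1$ |
| Token dimension | $\Theta(d^2)$ | $11d+56$ |
| Heads | at least $d$ | $5$ |
| Numbers written | $\Theta(NLd^3)$ | $\Theta(NLd)$ |
| Retrieval | external mask | causal softmax |
| Lipschitz assumption | required | none |
| Lower bound | none | $\Omega(Nd\min\{L,d\})$ |

The $d$ tokens in each of their groups are copies of one another. If only one copy is counted, our trace is still smaller by a factor $\Theta(d)$.

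**Contributions.**

- **Mask-Free Training in Linear Width.** One family of blocks, indexed by a scale $\lambda$, serves all $N$ and $L$. On every instance its error is at most $1/\lambda$ once $\lambda$ exceeds an explicit threshold (Theorem 3.1).
- **Simulation at the Cost of Backpropagation.** The same block works under a static mask with at most $3d+1$ positions per step. It then uses $O(NLd^2)$ operations and $O(Nd^2)$ working memory (Corollary 3.1).
- **A Matching Lower Bound.** Dimension times CoT length must be $\Omega(Nd\min\{L,d\})$, with no loss for precision or feed-forward size (Theorem 4.1).

**Related Work and Organization.** Section 2 fixes the model. Section 3 gives the construction and Section 4 the lower bound. Appendix A collects auxiliary facts, Appendix B discusses earlier work and the origins of our tools, and Appendix C contains the proofs.

## 2 Preliminaries and Problem Setup

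We define the training process first and the transformer second.

**Notations.** We write $[n]=\{1,\dots,n\}$, $e_j$ for a standard basis vector, and $\|\cdot\|_\infty$ for the largest absolute entry. The functions $\sigma(z)=\max\{z,0\}$ and $\sigma'(z)=\mathbb 1[z>0]$ act entrywise. In particular, $\sigma'(0)=0$.

**Gradient Descent on an $N$-Layer Network.** As in Chen et al. (2026), we use ReLU layers, squared loss and one example per round. The learning rate $\eta>0$ is fixed.

**Definition 2.1** (Instance and SGD Run). An instance consists of matrices $W_1^{(1)},\dots,W_N^{(1)}\in\mathbb R^{d\times d}$, examples $(x_l,y_l)\in\mathbb R^d\times\mathbb R^d$ for $l\in[L]$, and a test input $x_{L+1}$. Round $l\in[L]$ computes

$$o_0=x_l,\qquad z_i=W_i^{(l)}o_{i-1},\qquad o_i=\sigma(z_i),\tag{1}$$

$$\delta_N=(o_N-y_l)\odot\sigma'(z_N),\qquad \delta_{i-1}=\big((W_i^{(l)})^\top\delta_i\big)\odot\sigma'(z_{i-1})\quad(i>1),\tag{2}$$

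$$W_i^{(l+1)}=W_i^{(l)}-\eta\,\delta_io_{i-1}^\top.\tag{3}$$

Round $L+1$ computes only (1). Its output $o_N$ is the *prediction*.

**Definition 2.2** (Regularity Parameters). Let $R\ge\max\{1,\eta\}$ and $\gamma>0$. An instance is *$(R,\gamma)$-regular* if all entries of $x_l,y_l,W_i^{(l)},z_i,\delta_i,\eta\delta_i$ in its run lie in $[-R,R]$, and no entry of any $z_i$ lies in the open interval $(0,\gamma)$.

**Remark 2.1** (No Instance Is Excluded). A run contains finitely many numbers, and zero pre-activations are allowed. Hence every instance is regular for some $(R,\gamma)$. Some dependence on $\gamma$ is unavoidable. For $N=d=1$ and $x=y=1$, one round maps $w\le0$ to $w$ and maps $w>0$ to $w+\eta(1-w)$. No continuous model approximates this jump uniformly.

**Attention.** Tokens are real vectors, and each output is appended to the input.

**Definition 2.3** (Single-Layer Decoder). Given tokens $h_1,\dots,h_t\in\mathbb R^D$ and a nonempty mask $\mathcal M_t\subseteq[t]$, head $\nu$ returns

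$$\mathrm{head}_\nu=\frac{\sum_{s\in\mathcal M_t}\exp(\langle Q_\nu h_t,K_\nu h_s\rangle)\,V_\nu h_s}{\sum_{s\in\mathcal M_t}\exp(\langle Q_\nu h_t,K_\nu h_s\rangle)}.\tag{4}$$

The value dimensions of the heads are positive and sum to at most $D$. The next token is

$$h_{t+1}=\bar h+U_2\,\sigma(U_1\bar h),\qquad \bar h=h_t+\sum_\nu O_\nu\,\mathrm{head}_\nu.\tag{5}$$

Unless stated otherwise, the mask is the ordinary causal mask $\mathcal M_t=[t]$. Nothing is added to a generated token, not even a positional encoding. A run that generates $T$ tokens has *trace size* $DT$.

## 3 CoT Enables Mask-Free ICGD in Linear Width

We first describe an ideal trace that performs SGD exactly. We then realize it with one softmax block.

### 3.1 Storing the Network in the Trace

Round $l\le L$ generates the tokens
$$F_1^{(l)},\dots,F_N^{(l)},B_N^{(l)},\dots,B_1^{(l)}.$$
Round $L+1$ generates only its forward tokens, so the total is $T=2NL+N$. We group rounds into *cycles* of length $d$. Writing $l=(k-1)d+j$ with $j\in[d]$, round $l$ occupies slot $j$ of cycle $k$.

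**Definition 3.1** (Token Format). The *label* of $F_i^{(l)}$ or $B_i^{(l)}$ is $c=(l,k,j,i,b,N)$, with $b=0$ for $F$ and $b=1$ for $B$. Let $\mu(c)\in\mathbb R^{28}$ list the monomials of degree at most two in $c$, including the constant $1$. A token consists of:

- seven registers in $\mathbb R^d$: a forward signal $f$, a backward signal $g$, the current input $a$, a column pointer $q$, a payload $p$, and a memory pair $(u,v)$;
- $4d$ scratch coordinates, which are zero in every stored token;
- $\mu(c)$ and $\mu(c^+)$, where $c$ is its own label and $c^+$ is the label of the token to be generated next.

Thus $D=11d+56$.

**Definition 3.2** (Prompt Format). The prompt has $Nd+2L+2$ tokens, in the order below. Unlisted coordinates are zero.

1. The zero vector, called the *sink*.
2. For $i\in[N]$ and $j\in[d]$, a token with label $(0,0,j,i,0,N)$ and $(u,v)=(W_i^{(1)}e_j,e_j)$.
3. For $l\in[L]$, a token with label $(l,-1,0,N,0,N)$ and $p=y_l$, and a token with label $(l,-1,0,0,0,N)$ and $p=x_{l+1}$.
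4. A start token with label $(0,-1,0,0,0,N)$, next label $(1,1,1,1,0,N)$, $f=a=x_1$ and $q=e_1$.

Three quadratic polynomials in the labels take the place of the dynamic mask.

**Definition 3.3** (Reads). Let the current token have next label $(l,k,j,i,b,N)$ and registers $f,g,a,q$. A subscript $s$ refers to the own label and registers of a non-sink token $s\le t$. Put $\Delta_s=k-1-k_s$ and

$$\begin{aligned}
\Phi_{\rm get}(s)&=(l-l_s)^2+(i-b-i_s)^2,\\
\Phi_{\rm mul}(s)&=(i-i_s)^2+\Delta_s(\Delta_s+b_s),\\
\Phi_{\rm col}(s)&=(i-i_s)^2+\Delta_s^2.
\end{aligned}$$

Let $S_{\rm get},S_{\rm mul},S_{\rm col}$ be their zero sets. The *exact reads* are

$$r_{\rm get}=\sum_{s\in S_{\rm get}}p_s,\qquad r_{\rm col}=\sum_{s\in S_{\rm col}}\langle q,v_s\rangle u_s,$$
$$(r_{\rm fw},r_{\rm bw})=\sum_{s\in S_{\rm mul}}\big(\langle f,v_s\rangle+\langle g,u_s\rangle\big)(u_s,v_s).$$

A mask is *admissible* if it contains the sink and all three sets. The causal mask is admissible.

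**Definition 3.4** (Update Rule). Let $G(w,z)=w\odot\sigma'(z)$. Let $\Pi$ be the cyclic shift, with $\Pi e_j=e_{j+1}$ for $j<d$ and $\Pi e_d=e_1$. The new token has own label $c^+$, the successor of $c^+$ as its next label, zero scratch, and the following registers.

| New token | $f$ | $g$ | $a$ | $q$ | $p$ | $u$ | $v$ |
|---|---|---|---|---|---|---|---|
| $F_i,\ i<N$ | $\sigma(r_{\rm fw})$ | $0$ | $a$ | $q$ | $r_{\rm fw}$ | $r_{\rm col}$ | $q$ |
| $F_N$ | $0$ | $G(r_{\rm fw}-r_{\rm get},r_{\rm fw})$ | $a$ | $q$ | $r_{\rm fw}$ | $r_{\rm col}$ | $q$ |
| $B_i,\ i>1$ | $0$ | $G(r_{\rm bw},r_{\rm get})$ | $a$ | $q$ | $0$ | $-\eta g$ | $\sigma(r_{\rm get})$ |
| $B_1$ | $r_{\rm get}$ | $0$ | $r_{\rm get}$ | $\Pi q$ | $0$ | $-\eta g$ | $a$ |

Applying this rule $T$ times with exact reads gives the *ideal trace*.

**Lemma 3.1** (The Ideal Trace Performs SGD). *Consider round $l=(k-1)d+j$ of the ideal trace, and let $z_i,o_i,\delta_i$ belong to that round.*

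1. *The token before $F_i^{(l)}$ has $(f,g,a,q)=(o_{i-1},0,x_l,e_j)$. The token before $B_i^{(l)}$ has $(f,g,a,q)=(0,\delta_i,x_l,e_j)$.*
2. *When either token is generated, $|S_{\rm get}|\le1$, $S_{\rm col}\subseteq S_{\rm mul}$, $|S_{\rm mul}|<3d$, and*
$$\sum_{s\in S_{\rm mul}}u_sv_s^\top=W_i^{(l)},\qquad \sum_{s\in S_{\rm col}}u_sv_s^\top=W_i^{(l-j+1)}.$$
3. *$F_i^{(l)}$ has $(p,u,v)=(z_i,W_i^{(l-j+1)}e_j,e_j)$, and $B_i^{(l)}$ has $(p,u,v)=(0,-\eta\delta_i,o_{i-1})$.*

*The $g$ register of the last token is the prediction.*

*Proof Sketch.* During one cycle, the forward tokens of layer $i$ list the columns of $W_i$ as it stood when the cycle began. The backward tokens list its later changes. So the previous cycle and the current updates always sum to the current matrix. Appendix C.1 gives the induction. □

### 3.2 Realizing the Trace with One Softmax Block

We replace the discontinuous gate $G$ by

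$$G_\lambda(w,z)=\sigma(w+\lambda^2z-\lambda)-\sigma(\lambda^2z-\lambda).\tag{6}$$

This gate switches near $z=1/\lambda$. A pre-activation that is exactly zero is therefore handled correctly even after a small read error. From now on, put $K=200d^2R^3$, and let $n=Nd+2L+2+T$ be the final sequence length.

**Proposition 3.1** (One-Step Block). *There are single-layer decoders $\mathrm{TF}_\lambda$ with five heads, $D=11d+56$, $O(d)$ hidden units and $O(d)$ nonzero parameters, depending only on $d,\eta,\lambda$, with the following property.*

*Let $\lambda\ge\max\{K,n\}$ and let the mask be admissible. Suppose the sequence so far consists of the prompt and fewer than $T$ further tokens, with the ideal labels, zero scratch, and all register entries in $[-2R,2R]$. Then the next token is given exactly by Definition 3.4, with $G_\lambda$ in place of $G$ and with reads within $\lambda^{-3}$ of the exact reads of this sequence.*

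*Proof Sketch.* The sink holds each softmax denominator close to one. The difference of two heads then approximates a linear read. One ReLU layer applies the table and advances the labels exactly. Details are in Appendix C.2. □

For a generated trace, let $\widehat W_i^{(l)}=\sum_{s\in S_{\rm mul}}u_sv_s^\top$, with $S_{\rm mul}$ taken at the step that generates $F_i^{(l)}$. This is the matrix that the block reads at that step.

**Theorem 3.1** (In-Context SGD in Linear Width). *Let $N,L\ge1$, let $T=2NL+N$, and consider any $(R,\gamma)$-regular instance. Suppose*

$$\lambda\ge\max\{(200d^2R^3)^T,\ 2/\gamma\}.$$

*Run $\mathrm{TF}_\lambda$ for $T$ steps under the causal mask, or under any admissible mask. Then every generated token is within $\lambda^{-2}$ of the corresponding ideal token in $\|\cdot\|_\infty$. In particular, the $g$ register of the last token is within $1/\lambda$ of the prediction, and*

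$$\max_{i\in[N],\ l\in[L+1]}\big\|\widehat W_i^{(l)}-W_i^{(l)}\big\|_\infty\le\frac1\lambda.$$

*Proof Sketch.* While the error is below $1/(2\lambda)$, every gate makes the same decision as exact SGD. The error after $t$ steps is then at most $K^t\lambda^{-3}$, which keeps it below that threshold. The full argument is in Appendix C.3. □

**Remark 3.1** (Role of the Scale). By Remark 2.1, the error tends to zero on every instance as $\lambda\to\infty$, while the size of the block stays fixed. Proposition 3.1 needs only polynomially large $\lambda$. The factor $K^T$ pays for worst-case propagation of errors through training. For accuracy $\varepsilon\le1$, it suffices to take $\log\lambda=O\big(NL\log(2dR)+\log(1+1/\gamma)+\log(1/\varepsilon)\big)$.

**Corollary 3.1** (Cost and Explicit Weights).

1. *There is an admissible mask, depending only on $N,L,d$, with at most $3d+1$ positions per step. Under it, the simulation takes $O(NLd^2)$ arithmetic operations and exponentials, including computation of the mask. Apart from the prompt, it stores $O(Nd^2)$ numbers.*
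2. *After padding the instance with zero examples, and choosing $\lambda$ for the padded instance, fewer than $4Nd$ additional generated tokens suffice to display every column of every $W_i^{(L+1)}$ to accuracy $1/\lambda$.*

*Proof.* See Appendix C.4. □

## 4 CoT Lower Bound for ICGD of $N$-Layer Networks

A trace that lists all activations has at least $NLd$ entries. One might hope to write much less when only the final prediction is wanted. We rule this out for $L\le d$, in a class much larger than that of Definition 2.3.

**Definition 4.1** (Single-Layer Scheme). Fix $N,L,d,\eta$. A *single-layer scheme* of dimension $D$ and length $T$ has the following form.

- The prompt has any fixed length. Each prompt position $s$ is assigned a layer $i(s)$, and $h_s\in\mathbb R^D$ is a continuous function of $W_{i(s)}^{(1)}$, the examples and the test input.
- Each of the $T$ generated tokens is $h_{t+1}=\Psi_t(h_t,\mathrm{head}_1,\mathrm{head}_2,\dots)$, where $\Psi_t$ is any continuous map. The heads are as in Definition 2.3. Their masks may depend on the step and the head, but not on the instance.
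- The answer is any function of the generated tokens.

Some restriction on the prompt is necessary, since an unrestricted encoder could compute the answer itself. Our prompt and that of Chen et al. (2026) both encode the layers separately.

We begin with instances in which training compares the odd layers with the even layers. For $N\ge3$ and $d\ge5$, put

$$N'=\Big\lfloor\frac{N-1}2\Big\rfloor,\qquad d'=\Big\lfloor\frac{d-2}3\Big\rfloor,\qquad L'=\min\{L,d'\},\qquad m=N'd'L'.$$

**Proposition 4.1** (Hard Instances). *There is an absolute constant $C_0$ such that the following holds with $R_0=(Nd(\eta+1/\eta))^{C_0}$. There are $(R_0,1/R_0)$-regular instances $I(A,C)$, indexed by unit vectors $A,C\in\mathbb R^m$, such that:*

1. *The examples and the test input do not depend on $(A,C)$. The odd layers are continuous functions of $A$, and the even layers are continuous functions of $C$.*
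2. *For every $A$, the last coordinates of the predictions of $I(A,-A)$ and $I(-A,-A)$ differ by more than $2$.*

*Proof Sketch.* Example $j$ makes each odd layer expose one column of its part of $A$. The next layer takes the inner product with the matching column of $C$. A forward pass sums these products over layers, and SGD forms a positively weighted sum over examples. Appendix C.5 gives the construction. □

**Theorem 4.1** (Trace Size Lower Bound). *Let $N\ge3$, $d\ge5$, $L\ge1$ and $\eta>0$. Suppose a single-layer scheme outputs the last coordinate of the prediction to within $1$ on every $(R_0,1/R_0)$-regular instance. Then*

$$DT\ \ge\ \frac m3\ \ge\ \frac{Nd\min\{L,d\}}{588}.$$

*Proof Sketch.* Record the query tokens and the contribution of the odd layers to each attention sum. This record has at most $3DT$ entries. If $3DT<m$, the Borsuk–Ulam theorem gives an $A$ for which $I(A,A)$ and $I(-A,-A)$ have the same record. The scheme then cannot distinguish $I(A,-A)$ from $I(-A,-A)$. The proof is in Appendix C.6. □

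**Corollary 4.1** (Optimality). *For $N\ge3$, $d\ge5$ and $1\le L\le d$, the least trace size of a single-layer scheme for the task in Theorem 4.1 is $\Theta(NLd)$. In particular, dimension $O(d)$ forces $\Omega(NL)$ tokens, and $O(NL)$ tokens force dimension $\Omega(d)$.*

*Proof.* Apply Theorem 3.1 with $(R,\gamma)=(R_0,1/R_0)$. This gives a single-layer scheme of trace size $(11d+56)(2NL+N)$. Theorem 4.1 gives the converse. □

## 5 Discussion and Conclusion

Single-layer ICGD of deep networks requires neither an external retrieval mechanism nor tokens large enough to hold a matrix. Each token has $O(d)$ entries, while the attention step that produces it performs a full matrix-vector product. For $L\le d$, no single-layer scheme improves on this trace size by more than a constant factor.

**Connecting to Practice.** In our construction, the key-value cache stores the network as a checkpoint plus a short log of rank-one updates. Masking affects only the running time. Full causal attention costs $O(N^2Ld(L+d))$ operations, and the mask of Corollary 3.1 reduces this to $O(NLd^2)$. That mask is a union of a constant number of arithmetic progressions, similar to strided sparse attention (Child et al., 2019).

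**Limitations and Future Work.** Like Chen et al. (2026), we count real numbers and real operations, and we prove expressivity rather than learnability. Our worst-case guarantee uses parameters that are exponentially large in $NL$, so the bounds are not bit-complexity bounds. For $L>d$, a gap remains between $\Omega(Nd^2)$ and $O(NLd)$. The lower bound does not cover deeper decoders, in which prompt tokens can interact before generation starts. Optimizers such as Adam, whose updates need not have low rank, would require a different construction.

## References

- Abelson, H. Lower bounds on information transfer in distributed computations. *JACM*, 1980.
- Aizerman, M., Braverman, E., Rozonoer, L. Theoretical foundations of the potential function method in pattern recognition learning. *Automation and Remote Control*, 1964.
- Bai, Y., Chen, F., Wang, H., Xiong, C., Mei, S. Transformers as statisticians. arXiv:2306.04637, 2023.
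- Cai, Y., Cao, Y. Transformers with CoT discover heavy-ball acceleration through training. arXiv:2610.31089, 2026.
- Chen, H.-Y., Ganti, V. S., Liu, H., Hu, J. Y.-C., Liu, H. Chain-of-thought gradient descent. *ICML*, 2026.
- Child, R., Gray, S., Radford, A., Sutskever, I. Generating long sequences with sparse transformers. arXiv:1904.10509, 2019.
- Dai, D., et al. Why can GPT learn in-context? *Findings of ACL*, 2023.
- DeVore, R., Howard, R., Micchelli, C. Optimal nonlinear approximation. *Manuscripta Mathematica*, 1989.
- Feng, G., et al. Towards revealing the mystery behind chain of thought. *NeurIPS*, 2023.
- Giannou, A., et al. Looped transformers as programmable computers. *ICML*, 2023.
- Hatami, H., Hosseini, K., Meng, X. A Borsuk–Ulam lower bound for sign-rank and its applications. ECCC TR22-130, 2022.
- Huang, J., Wang, Z., Lee, J. D. Transformers learn to implement multi-step gradient descent with chain of thought. *ICLR*, 2025.
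- Irie, K., Csordás, R., Schmidhuber, J. The dual form of neural networks revisited. arXiv:2202.05798, 2022.
- Kozachinskiy, A. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2024.
- Li, Y., Svete, A., Sabharwal, A., Merrill, W. Efficiently representing algorithms with chain-of-thought transformers. arXiv:2606.19697, 2026.
- Matoušek, J. *Using the Borsuk–Ulam Theorem*. Springer, 2003.
- Panigrahi, A., Malladi, S., Xia, M., Arora, S. Trainable transformer in transformer. arXiv:2307.01189, 2023.
- Peng, B., Narayanan, S., Papadimitriou, C. On limitations of the transformer architecture. arXiv:2402.08164, 2024.
- Sanford, C., Hsu, D., Telgarsky, M. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268, 2024.
- von Oswald, J., et al. Transformers learn in-context by gradient descent. *ICML*, 2023.
- Wu, W., Su, M., Hu, J. Y.-C., Song, Z., Liu, H. In-context deep learning via transformer models. *ICML*, 2025.
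- Xiao, G., et al. Efficient streaming language models with attention sinks. *ICLR*, 2024.
- Yin, P., Gao, X.-S. Turing equivalence and characterizing P with chain of continuous thought softmax transformers. arXiv:2612.05083, 2026.

# Appendix

## A Supplementary Theoretical Background

**Lemma A.1** (Borsuk–Ulam; Matoušek, 2003, Theorem 2.1.1). *If $\tau$ is a continuous map from the unit sphere of $\mathbb R^m$ to $\mathbb R^{m'}$ with $m'<m$, then $\tau(A)=\tau(-A)$ for some $A$.*

This is the only external result our proofs use. The next lemma quantifies a standard linearization of softmax (Giannou et al., 2023; von Oswald et al., 2023).

**Lemma A.2** (Selective Linear Reads). *Let $\lambda\ge6$ and $M=\lambda^{16}$. Consider at most $\lambda$ triples $(\Phi_s,\omega_s,w_s)$, where $\Phi_s$ is a nonnegative integer, $|\omega_s|\le\lambda$ and $\|w_s\|_\infty\le\lambda$. Put $S=\{s:\Phi_s=0\}$ and*

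$$H(\theta)=\frac{\sum_se^{\theta\omega_s}M^{-1-\Phi_s}w_s}{1+\sum_se^{\theta\omega_s}M^{-1-\Phi_s}}.$$

*Then*

$$\Big\|\lambda^{16}H(0)-\sum_{s\in S}w_s\Big\|_\infty\le\lambda^{-3},\qquad \Big\|\lambda^{24}\big(H(\lambda^{-8})-H(0)\big)-\sum_{s\in S}\omega_sw_s\Big\|_\infty\le\lambda^{-3}.$$

*Proof.* Let $\theta\in\{0,\lambda^{-8}\}$, so that $e^{\theta\omega_s}\le3$. Write $MH(\theta)=X/(1+Y/M)$, where
$$X=\sum_se^{\theta\omega_s}M^{-\Phi_s}w_s,\qquad Y=\sum_se^{\theta\omega_s}M^{-\Phi_s}.$$
We have $\|X\|_\infty\le3\lambda^2$ and $0\le Y\le3\lambda$, so $\|MH(\theta)-X\|_\infty\le9\lambda^3/M$. The terms of $X$ outside $S$ contribute at most $3\lambda^2/M$. Hence

$$\Big\|MH(\theta)-\sum_{s\in S}e^{\theta\omega_s}w_s\Big\|_\infty\le12\lambda^{-13}.$$

Taking $\theta=0$ proves the first bound. For the second, subtract the two estimates, multiply by $\lambda^8$, and use $|e^y-1-y|\le y^2$ for $|y|\le1$. The error is at most $24\lambda^{-5}+\lambda^{-4}\le\lambda^{-3}$. □

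**Lemma A.3** (Shifted Gate). *Let $w,z$ be scalars with $|w|\le\lambda/2$. Then $G_\lambda(w,z)=0$ if $z\le1/(2\lambda)$, and $G_\lambda(w,z)=w$ if $z\ge3/(2\lambda)$.*

*Proof.* In the first case $\lambda^2z-\lambda\le-\lambda/2$, so both arguments of $\sigma$ in (6) are nonpositive. In the second case $\lambda^2z-\lambda\ge\lambda/2$, so both are nonnegative. □

## B Related Work

**In-Context Training of Neural Networks.** The closest work is Chen et al. (2026). We keep their target problem and their schedule of $N$ forward and $N$ backward steps. We also follow them in using ReLU gates to choose among update rules. Giannou et al. (2023) implement backpropagation in a looped multi-layer transformer. Panigrahi et al. (2023) already obtain embedding dimension linear in the target width by spreading the weights over prefix tokens, and they use finite differences for backpropagation. Their simulator, like that of Wu et al. (2025), grows deeper with the target network and the number of steps. Huang et al. (2025) and Cai and Cao (2026) study how linear attention with CoT learns iterative solvers for linear regression.

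**The Dual Form and Softmax Linearization.** Irie et al. (2022), building on Aizerman et al. (1964), express a trained linear layer as unnormalized attention over its training history. They note that the cost grows with that history. Dai et al. (2023) apply the identity to in-context learning. We turn it into an autoregressive training procedure and use rolling checkpoints to keep each read below $3d$ terms. Linearizing softmax with small scores appears in Giannou et al. (2023), and cancelling the constant term with a second head appears in von Oswald et al. (2023). Addressing by quadratic scores is standard (for example, Feng et al., 2023). The term "attention sink" comes from Xiao et al. (2024).

**General Simulation by CoT.** Li et al. (2026) simulate word RAM programs with polylogarithmic overhead using hard attention. Yin and Gao (2026) simulate Turing machines with a fixed softmax transformer and continuous CoT. These results cover all algorithms and use narrower tokens than ours, and Li et al. need much less precision. They spend at least one token per machine step, so standard backpropagation takes $\Omega(NLd^2)$ tokens. Theorem 3.1 uses $O(NL)$ tokens with $O(NLd)$ entries in total.

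**Lower Bounds.** Peng et al. (2024) and Sanford et al. (2024) prove CoT lower bounds for one-layer transformers by splitting each attention sum between two parties. We use the same split. Their bounds concern composition problems and weaken as precision grows. Kozachinskiy (2024) treats infinite precision without CoT, under a bound on the size of the output network. Lower bounds on smooth real-valued communication go back to Abelson (1980). Antipodal arguments are used for continuous encodings by DeVore et al. (1989) and for sign-rank by Hatami et al. (2022). Proposition 4.1 connects these ideas to ICGD by making one prediction depend on a comparison of dimension $\Omega(Nd\min\{L,d\})$.

## C Proofs of Main Text

### C.1 Proof of Lemma 3.1

**Step 1: Identify the Selected Tokens.** Since $\Delta_s$ is an integer and $b_s\in\{0,1\}$, all three polynomials take nonnegative integer values. Their zero sets are as follows.

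- $S_{\rm col}$ consists of the layer-$i$ tokens of cycle $k-1$. For $k=1$, these are the $d$ prompt columns of $W_i^{(1)}$. For $k>1$, they are $d$ forward and $d$ backward tokens.
- $S_{\rm mul}$ consists of $S_{\rm col}$ and the $j-1$ backward tokens of layer $i$ already written in cycle $k$.
- $S_{\rm get}$ is empty for $F_i$ with $i<N$. For $F_N$ it is the token holding $y_l$, or is empty if $l=L+1$. For $B_i$ with $i>1$ it is $F_{i-1}^{(l)}$. For $B_1$ it is the token holding $x_{l+1}$.

The data tokens and the start token have $k_s=-1$, so they never lie in $S_{\rm mul}$ or $S_{\rm col}$. This proves the inclusion and the size bounds. These facts depend only on the labels.

We prove the remaining claims by induction along the trace. Claim 1 holds for $F_1^{(1)}$ by the choice of the start token.

**Step 2: Recover the Matrices.** If $k=1$, the sum over $S_{\rm col}$ is $\sum_{j'}W_i^{(1)}e_{j'}e_{j'}^\top=W_i^{(1)}$.

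If $k>1$, apply claim 3 to earlier tokens. The forward tokens of cycle $k-1$ sum to $W_i^{((k-2)d+1)}$, and its backward tokens add the $d$ updates (3) of that cycle. The total is $W_i^{((k-1)d+1)}=W_i^{(l-j+1)}$.

In both cases, adding the $j-1$ updates of cycle $k$ gives $W_i^{(l)}$. This proves claim 2.

**Step 3: Check a Forward Step.** Here $(f,g,q)=(o_{i-1},0,e_j)$. By Step 2, $r_{\rm fw}=z_i$ and $r_{\rm col}=W_i^{(l-j+1)}e_j$, which gives claim 3.

If $i<N$, the new signals are $(f,g)=(o_i,0)$. If $i=N$ and $l\le L$, then $f=0$ and
$$g=(z_N-y_l)\odot\sigma'(z_N)=\delta_N,$$
because $z_N$ and $o_N$ agree wherever $\sigma'(z_N)=1$. In both cases claim 1 holds for the next token. If $i=N$ and $l=L+1$, then $r_{\rm get}=0$, and $g=z_N\odot\sigma'(z_N)=o_N$ is the prediction.

**Step 4: Check a Backward Step.** Here $(f,g)=(0,\delta_i)$, so $r_{\rm bw}=(W_i^{(l)})^\top\delta_i$.

If $i>1$, then $r_{\rm get}=z_{i-1}$. The table gives $g=\delta_{i-1}$ and $(u,v)=(-\eta\delta_i,o_{i-1})$. If $i=1$, it gives $(u,v)=(-\eta\delta_1,x_l)$, sets $f=a=x_{l+1}$ and $g=0$, and advances $q$. Claim 3 follows, as does claim 1 for the next token. □

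### C.2 Proof of Proposition 3.1

**Step 1: Build the Heads.** Put $M=\lambda^{16}$. Each polynomial $1+\Phi$ has degree at most two in $(c^+,c_s)$, so it is a fixed bilinear form in $\mu(c^+)$ and $\mu(c_s)$. For each row below, the score

$$\theta\omega_s-(1+\Phi(s))\ln M$$

is therefore bilinear in $(h_t,h_s)$. It is realized by query and key maps with $O(d)$ nonzero entries.

| Heads | $\Phi$ | $\omega_s$ | Value | $\theta$ |
|---|---|---|---|---|
| 1 | $\Phi_{\rm get}$ | $0$ | $p_s$ | $0$ |
| 2, 3 | $\Phi_{\rm mul}$ | $\langle f,v_s\rangle+\langle g,u_s\rangle$ | $(u_s,v_s)$ | $\lambda^{-8},\ 0$ |
| 4, 5 | $\Phi_{\rm col}$ | $\langle q,v_s\rangle$ | $u_s$ | $\lambda^{-8},\ 0$ |

The value dimensions sum to $7d\le D$. The sink is the zero vector, so it has score $0$ and value $0$. Each head thus has the form $H(\theta)$ of Lemma A.2.

The hypotheses of that lemma hold. There are at most $n\le\lambda$ tokens, $|\omega_s|\le8dR^2\le\lambda$, and the values are bounded by $2R\le\lambda$. Let the output maps write

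$$\lambda^{16}\,\mathrm{head}_1,\qquad\lambda^{24}(\mathrm{head}_2-\mathrm{head}_3),\qquad\lambda^{24}(\mathrm{head}_4-\mathrm{head}_5)$$

into the $4d$ scratch coordinates. Since the mask is admissible, these are within $\lambda^{-3}$ of the exact reads. All other coordinates of $\bar h$ equal those of $h_t$.

**Step 2: Bound the Reads.** By Step 1 of Appendix C.1, each entry of an exact read $r_{\rm fw}$, $r_{\rm bw}$ or $r_{\rm col}$ is a sum of at most $6d^2$ products of three register entries. It is therefore at most $48d^2R^3$ in absolute value. The entries of $r_{\rm get}$ are at most $2R$. So every entry of a computed read, and of an argument of $G_\lambda$, has absolute value at most

$$48d^2R^3+2R+2\le\lambda/2.\tag{7}$$

**Step 3: Express the Cases.** From the next label $c^+=(l,k,j,i,b,N)$, form the nonnegative integers

$$\alpha_1=b,\quad\alpha_2=b+N-i,\quad\alpha_3=1-b,\quad\alpha_4=\alpha_3+i-1,\quad\alpha_5=\alpha_4+d-j.$$

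They are linear in $\mu(c^+)$. Put $\chi_\nu=\mathbb 1[\alpha_\nu=0]$. Exactly one of the following cases holds.

| Case | Indicator | Successor of $c^+$ |
|---|---|---|
| $F_i,\ i<N$ | $\chi_1-\chi_2$ | $i\gets i+1$ |
| $F_N$ | $\chi_2$ | $b\gets1$ |
| $B_i,\ i>1$ | $\chi_3-\chi_4$ | $i\gets i-1$ |
| $B_1,\ j<d$ | $\chi_4-\chi_5$ | $(l,j,b)\gets(l+1,j+1,0)$ |
| $B_1,\ j=d$ | $\chi_5$ | $(l,k,j,b)\gets(l+1,k+1,1,0)$ |

In each case the successor is affine in $c^+$. Its monomial vector is therefore linear in $\mu(c^+)$.

**Step 4: Build the Feed-Forward Layer.** In each case, every coordinate of the desired token is a linear combination of $O(1)$ terms $\sigma(y)$, where $y$ is linear in $O(1)$ coordinates of $\bar h$. For linear outputs we use $y=\sigma(y)-\sigma(-y)$. For the constant in (6) we use the monomial $1$.

Each such $y$ is either a signed coordinate of $\bar h$ or an argument of $\sigma$ in (6). Label entries are at most $n\le\lambda$ in absolute value, so together with (7) this gives $y\le M$. Since $\alpha_\nu$ is a nonnegative integer,

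$$\chi_\nu\,\sigma(y)=\sigma(y-M\alpha_\nu).$$

Multiplying each case by its indicator and summing thus gives one ReLU layer with $O(d)$ units and $O(d)$ nonzero weights. Another $2D$ units output $\sigma(-\bar h)-\sigma(\bar h)=-\bar h$, which cancels the residual in (5). The result is exactly the stated token. No parameter depends on $N$, $L$ or $R$. □

### C.3 Proof of Theorem 3.1

We have $n\le4dT\le K^T\le\lambda$, so the condition on $\lambda$ in Proposition 3.1 holds. Let $E_t$ be the largest entrywise distance between a generated token and its ideal counterpart among the first $t$ generated tokens, with $E_0=0$. We prove by induction that the labels are exact, the scratch is zero, and

$$E_t\le K^t\lambda^{-3}\qquad(0\le t\le T).\tag{8}$$

Assume this for some $t<T$.

**Step 1: Apply the One-Step Block.** By Lemma 3.1 and regularity, all ideal registers are bounded by $R$. Since $E_t\le\lambda^{-2}\le1$, all actual registers are bounded by $2R$. Proposition 3.1 therefore applies. In particular, the next token has exact labels and zero scratch.

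**Step 2: Compare the Reads.** The two traces have the same labels, so they select the same positions. A product of three register entries differs between them by at most $3(2R)^2E_t$. Each read entry is a sum of at most $6d^2$ such products, or of at most one payload entry. Hence the computed reads differ from those of the ideal trace by at most

$$\rho=72d^2R^2E_t+\lambda^{-3}.$$

By (8), $2\rho\le K^{t+1}\lambda^{-3}\le\lambda^{-2}$.

**Step 3: Compare the Gates.** Suppose the current row of Definition 3.4 uses a gate. Its computed second argument $\hat z$ is within $\rho\le1/(2\lambda)$ of an exact pre-activation vector $z$. Each entry of $z$ is at most $0$ or at least $\gamma\ge2/\lambda$. By (7), the computed first argument $\hat w$ is bounded by $\lambda/2$. Lemma A.3 gives

$$G_\lambda(\hat w,\hat z)=\hat w\odot\sigma'(z).$$

Since $\hat w$ is a read or a difference of two reads, the gate output has error at most $2\rho$.

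**Step 4: Close the Induction.** Every other register entry is zero, a read entry, the ReLU of a read entry, an old register entry, or $-\eta$ times an old register entry. Since $\max\{1,\eta\}\le R$,

$$E_{t+1}\le\max\{RE_t,2\rho\}\le K^{t+1}\lambda^{-3}.$$

This proves (8), and so $E_T\le\lambda^{-2}$.

**Step 5: Read the Outputs.** The claim about the prediction follows from Lemma 3.1. Each entry of $u_sv_s^\top$ has error at most $3RE_T$, and $\widehat W_i^{(l)}$ has fewer than $3d$ terms. Its error is therefore at most $9dR\lambda^{-2}\le1/\lambda$. □

### C.4 Proof of Corollary 3.1

**Step 1: Count the Cost.** Let the mask consist of the sink, $S_{\rm get}$ and $S_{\rm mul}$. By Lemma 3.1, it is admissible and has at most $3d+1$ positions.

Among generated tokens, $F_i^{(l)}$ has index $2N(l-1)+i$ and $B_i^{(l)}$ has index $2Nl+1-i$. The description in Appendix C.1 therefore lists the mask in $O(d)$ integer operations. Each key, value and score costs $O(d)$ operations, as does the feed-forward layer. One step thus costs $O(d^2)$, and there are $O(NL)$ steps.

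Only generated tokens from the current and previous cycles are needed. There are at most $4Nd$ of these, each with $O(d)$ entries.

**Step 2: Display the Weights.** Append examples $(0,0)$ until there are $d\lceil L/d\rceil+d$ training rounds. In an added round, all $z_i$, $o_i$ and $\delta_i$ vanish. The weights stay at $W_i^{(L+1)}$, and the instance remains $(R,\gamma)$-regular.

The last training cycle starts after round $L$. By Lemma 3.1, its ideal forward tokens hold all the columns $W_i^{(L+1)}e_j$. Theorem 3.1 bounds the error. Fewer than $2d$ rounds were added, which is fewer than $4Nd$ generated tokens. □

### C.5 Proof of Proposition 4.1

We first build the instances for a small learning rate $\eta_0$, and then rescale them to rate $\eta$. View $A$ and $C$ as tuples of matrices $A_k,C_k\in\mathbb R^{d'\times L'}$, $k\in[N']$, with $\sum_k\|A_k\|_F^2=\sum_k\|C_k\|_F^2=1$.

**Step 1: Define the Network.** Write a vector of $\mathbb R^d$ as $(\kappa,\pi,\xi+2\kappa\mathbf 1)$, with $\kappa,\pi\in\mathbb R$ and $\xi\in\mathbb R^{d-2}$. Then $(\kappa,\pi,\xi)$ is a linear coordinate system. Since $2L'+d'\le d-2$, we can choose disjoint blocks of $\xi$:
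$$\xi^{\rm in}\in\mathbb R^{L'},\qquad\xi^{\rm tmp}\in\mathbb R^{d'},\qquad\xi^{\rm acc}\in\mathbb R^{L'}.$$

For $k\in[N']$, define two linear maps, each of which fixes all other coordinates of $(\kappa,\pi,\xi)$:

$$W_{2k-1}:\ \xi^{\rm tmp}\gets A_k\xi^{\rm in},\qquad W_{2k}:\ \xi^{\rm acc}\gets\xi^{\rm acc}+C_k^\top\xi^{\rm tmp}.$$

If $N$ is even, let $W_{N-1}$ be the identity. The last layer has outputs

$$(W_No)_j=\begin{cases}\xi^{\rm acc}_j+4\xi^{\rm in}_j+\pi-3\kappa,&j\le L',\\-\kappa,&L'<j<d,\\ \pi,&j=d.\end{cases}$$

Let $\vartheta_0$ be the vector of all entries of these matrices in the standard basis. These are the initial weights.

**Step 2: Define the Data.** Let $x^0$ have $\kappa=\pi=1$ and $\xi=0$, and put $y^0=e_d$. For $j\in[L']$, let $x^j$ have $\kappa=\pi=1$, $\xi^{\rm in}=e_j$ and all other entries of $\xi$ zero. Put $y^j=2e_j+e_d$.

The first $L-L'$ rounds use $(x^0,y^0)$. The remaining rounds use $(x^j,y^j)$ for $j=1,\dots,L'$. The test input is $x^0$. Claim 1 holds by construction.

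**Step 3: Evaluate the Initial Network.** On these inputs, every entry of $\xi$ stays in $[-1,1]$ throughout the first $N-1$ layers. For $\xi^{\rm acc}$ this follows from Cauchy–Schwarz. Hence all hidden pre-activations lie in $[1,3]$.

On $x^0$, output pre-activation $d$ equals $1$, and all others are at most $-1$. The output is $y^0$, so the first $L-L'$ rounds do not change the weights.

On $x^j$ with $j\ge1$, output pre-activation $d$ equals $1$, and output pre-activation $j$ equals $2+\beta_j$, where

$$\beta_j=\sum_k\langle C_ke_j,A_ke_j\rangle\in[-1,1].$$

All other output pre-activations are at most $-1$. If $C=A$, the $\beta_j$ are nonnegative and sum to $1$. If $C=-A$, they are nonpositive and sum to $-1$.

**Step 4: Bound the Derivatives.** In the coordinates $(\kappa,\pi,\xi)$, each block of a product of consecutive hidden layers is zero, an identity, some $A_k$, some $C_k^\top$, or a partial sum of the $C_k^\top A_k$. All its entries lie in $[-1,1]$. The change of coordinates, its inverse and $W_N$ have norms polynomial in $d$. So every product of consecutive layers, including the empty product, has operator norm at most some $P=d^{O(1)}$.

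Now perturb each layer by at most $1/(2NP)$ in norm. Expanding by the number $r$ of perturbation factors bounds every consecutive product by

$$\sum_{r\ge0}N^rP^{r+1}(2NP)^{-r}=2P.$$

Define the polynomials

$$\varphi_j(\vartheta)=(W_N\cdots W_1x^j)_j,\qquad\psi_j(\vartheta)=(W_N\cdots W_1x^j)_d,\qquad\ell_j=\tfrac12(\varphi_j-2)^2+\tfrac12(\psi_j-1)^2$$

for $j\in[L']$, and define $\psi_0$ in the same way. A first or second directional derivative of $W_i\cdots W_1x^j$ is a sum of at most $N^2$ terms, each containing at most three consecutive products.

Consequently there is a number $\Lambda=(Nd)^{O(1)}$, independent of $A$ and $C$ and with $\Lambda\ge NP$, with the following property. On the Euclidean ball of radius $1/(2NP)$ about $\vartheta_0$, it bounds the gradient norm and the Hessian operator norm of every $\ell_j$ and of every entry of every $W_i\cdots W_1x^j$.

Let $\mathcal B$ be the ball of radius $1/(2\Lambda)$ about $\vartheta_0$. On $\mathcal B$, each of those entries moves by at most $1/2$. By Step 3 and induction over the layers, the activation pattern on each input is constant on $\mathcal B$, and every pre-activation has absolute value at least $1/2$. Thus, on $\mathcal B$, the loss on example $j$ is $\ell_j$ and the last coordinate of the test output is $\psi_0$.

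**Step 5: Compute the First-Order Effect.** At $\vartheta_0$ we have $\nabla\ell_j=\beta_j\nabla\varphi_j$. Let $o_i^j$ denote the initial activations on $x^j$.

Each hidden layer preserves $\pi$ and fixes the vector $e_2$. Also $e_d^\top W_N=e_2^\top$, and $e_j^\top W_Ne_2=1$ for $j\le L'$. For $i<N$, it follows that

$$\nabla_{W_i}\psi_0=e_2(o_{i-1}^0)^\top,\qquad e_2^\top\nabla_{W_i}\varphi_j=(o_{i-1}^j)^\top.$$

For $i=N$, the two gradients occupy different rows. Therefore

$$\Theta_j:=\langle\nabla\psi_0(\vartheta_0),\nabla\varphi_j(\vartheta_0)\rangle=\sum_{i<N}\langle o_{i-1}^0,o_{i-1}^j\rangle\ge1.$$

**Step 6: Control the Remainder.** Take $\eta_0=1/(4L'^2\Lambda^3)$. A step that starts in $\mathcal B$ has length at most $\eta_0\Lambda$. Since $L'\eta_0\Lambda\le1/(2\Lambda)$, all iterates remain in $\mathcal B$. By the Hessian bound, the final weights satisfy

$$\vartheta_{\rm end}=\vartheta_0-\eta_0\sum_j\nabla\ell_j(\vartheta_0)+\zeta,\qquad\|\zeta\|_2\le L'^2\eta_0^2\Lambda^2.$$

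Since $\psi_0(\vartheta_0)=1$, Taylor's theorem gives

$$\Big|\psi_0(\vartheta_{\rm end})-1+\eta_0\sum_j\beta_j\Theta_j\Big|\le\Lambda\|\zeta\|_2+\frac\Lambda2(L'\eta_0\Lambda)^2\le\frac38\eta_0.$$

By Steps 3 and 5, $\psi_0(\vartheta_{\rm end})\le1-\frac58\eta_0$ whenever $C=A$, and $\psi_0(\vartheta_{\rm end})\ge1+\frac58\eta_0$ whenever $C=-A$. In particular, the values for the pairs $(A,-A)$ and $(-A,-A)$ differ by at least $\frac54\eta_0$.

**Step 7: Rescale.** Multiply all training inputs and labels by $\sqrt{\eta_0/\eta}$. By positive homogeneity, every gradient is multiplied by $\eta_0/\eta$. SGD at rate $\eta$ therefore follows the same weight trajectory. Multiply the test input by $2/\eta_0$, and call the resulting instance $I(A,C)$. The gap becomes at least $5/2$, which proves claim 2.

Since $L'\le d$, we have $1/\eta_0=(Nd)^{O(1)}$. By Step 4, every quantity in Definition 2.2, and the reciprocal of every pre-activation, is at most $(Nd(\eta+1/\eta))^{O(1)}$ in absolute value. This gives the stated regularity for a large enough absolute constant $C_0$. □

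### C.6 Proof of Theorem 4.1

A scheme with $T=0$ has a constant answer, which Proposition 4.1 rules out. Suppose that $T\ge1$ and $3DT<m$. Let $n_0$ be the prompt length. Call a prompt position *odd* or *even* according to the parity of $i(s)$. On $I(A,C)$, odd tokens depend only on $A$, and even tokens depend only on $C$.

**Step 1: Define the Record.** Run the scheme on $I(A,A)$. For each $t=n_0,\dots,n_0+T-1$, record $h_t$. For each head, also record the parts of the numerator and denominator in (4) that come from odd prompt positions.

The value dimensions sum to at most $D$, and there are at most $D$ heads. So the record $\tau(A)$ has at most $3DT$ entries. It is continuous in $A$, because the prompt and the maps $\Psi_t$ are continuous and the full softmax denominators are positive.

**Step 2: Find an Antipodal Collision.** By Lemma A.1, there is a unit vector $A$ with $\tau(A)=\tau(-A)$. Call the runs on $I(A,A)$, $I(-A,-A)$ and $I(A,-A)$ the *positive*, *negative* and *mixed* runs. The mixed run shares its odd tokens with the positive run and its even tokens with the negative run.

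**Step 3: Compare the Three Runs.** The token $h_{n_0}$ is recorded, so it agrees in the positive and negative runs. The mixed run shares it with one of them, and hence with both.

Suppose $h_{n_0},\dots,h_t$ agree in all three runs, where $t<n_0+T$. The odd partial sums at step $t$ depend only on $h_t$ and the odd tokens. They therefore agree in the mixed and positive runs. Because they are recorded, they also agree with those of the negative run.

The remaining terms of (4) involve only $h_t$, the even tokens and the tokens generated so far. They agree in the mixed and negative runs. So these two runs have the same head outputs and the same $h_{t+1}$. If $t+1<n_0+T$, then $h_{t+1}$ is recorded, so it also agrees with the positive run. This continues the induction.

**Step 4: Conclude.** The mixed and negative runs generate the same $T$ tokens, so they give the same answer. By Proposition 4.1, their correct answers differ by more than $2$. One of the two errors exceeds $1$, a contradiction. Hence $3DT\ge m$.

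Finally, for $N\ge3$ and $d\ge5$ we have $N'\ge N/4$, $d'\ge d/7$ and $L'\ge\min\{L,d\}/7$. Thus $m/3\ge Nd\min\{L,d\}/588$. □
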